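\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{Def}{Definition}
\newtheorem{Asu}{Assumption}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\allowdisplaybreaks

\begin{document}

\title{Randomized Mode Consensus in Almost Optimal Time for Every Known Network and Every Frequency Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the time needed for exact mode consensus depends jointly on the network and on the frequencies of the attributes. The $N$ agents know their fixed graph and may randomize. Each link carries $\Theta(\log N)$ bits per round, the attribute set has polynomial size at least $N^3$, and some attribute is repeated. A time $\T$ is defined from the multiway bottlenecks of the graph. Roughly, an attribute that is $t$ times rarer than the mode causes delay only if the graph has about $t$ disjoint poorly connected regions. One algorithm, which is told nothing about the frequencies, converges with high probability in $N^{o(1)}\T$ rounds. Conversely, every algorithm needs $\Omega(\T/\log N)$ rounds on some input whose frequency profile is dominated by the given one and whose mode is rarer by a factor $O(\sqrt{\log N})$ at most. This factor becomes a constant if $N^{o(1)}$ is relaxed to $N^\varepsilon$. In particular, the second frequency moment in the upper bound of Kuhn, Locher and Schmid is necessary up to logarithmic factors, whereas their lower bound involved the fifth moment.
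\end{abstract}

\begin{IEEEkeywords}
Consensus, Mode computing, Convergence time, Limited bandwidth, Multiway expansion
\end{IEEEkeywords}

\section{Introduction}

In distributed mode consensus, each of $N$ agents holds a categorical attribute, and all agents must learn an attribute that occurs most often. A sum can be accumulated along a spanning tree with one message per link. The mode is harder, because an attribute that is unremarkable in every part of the network can still be the most frequent overall. One expects a dominant mode to be found sooner than a marginal one, and a well connected network to be faster than a poorly connected one. The question is how these two effects combine.

Ref.~\cite{hsya} gives continuous-time algorithms that keep about $2K$ variables per agent when the frequency $f$ of the mode is at least $N/K$, and argues that a more frequent mode leads to faster convergence. Its time bounds can be shortened by raising gains, so a lower bound requires a limit on communication. With $O(\log N)$ bits per link and round, Ref.~\cite{kls} finds the mode with high probability in $O(D+(F_2/f^2)\log N)$ rounds. Here $D$ is the diameter and $F_p$ is the sum of the $p$-th powers of the frequencies. The lower bound of \cite{kls}, on a worst-case graph, is $\Omega(D+F_5/(f^5\log N))$. Ref.~\cite{suvu} instead exploits the graph, and bounds the time by $N^{o(1)}$ times the mixing time for all frequencies. Bounds that are tight on every known graph have been obtained for element distinctness \cite{cllr} and for minimum spanning trees and related tasks \cite{hwz}, in each case for worst-case inputs. Recent frequency-dependent bounds for plurality dynamics \cite{dejavu} assume uniform sampling of the population and an initial bias.

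This paper gives upper and lower bounds that almost match for each graph and each frequency profile simultaneously. Both are expressed by one quantity $\T_c$, which counts disjoint regions from which little information can escape. The parameter $c$ is a tolerance on the frequency of the mode. Under Assumptions~\ref{as:net} and~\ref{as:att} below, there are two main results.

First, $\Omega(\T_c/\log N)$ rounds are necessary for inputs whose profile is dominated by the given one and whose mode has frequency at least $f/c$ (Theorem~\ref{th:low}). This holds even for an algorithm designed for those inputs alone. Second, for each $h\le\sqrt{\log_2N}$, an algorithm that knows only the graph converges with high probability in $(N/f)^{1/h}(\log N)^{O(h)}\T_{100h}$ rounds (Theorem~\ref{th:up}). The results show that the moment $F_2$ is the right parameter on trees of maximum degree three. On other graphs it can overestimate the time by a polynomial factor, and higher-order expansion constants take its place.

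The rest of the paper is arranged as follows. Section~\ref{s:pre} describes the model and defines $\T_c$. Section~\ref{s:low} proves the lower bound, and Section~\ref{s:up} presents the algorithm. Section~\ref{s:ex} evaluates the bounds in examples, and Section~\ref{s:con} concludes. Two lemmas are proved in the Appendix.

\section{Notation and Preliminaries}\label{s:pre}

\subsection{Underlying network}

The agents are the vertices of a graph $\G=(\V,\mathcal E)$ with $|\V|=N$ and diameter $D$. Agent $v$ holds an attribute $a_v\in\Omega$. The frequency $\mathcal F(a)$ is the number of agents holding $a$, and $f=\max_a\mathcal F(a)$. Any attribute of frequency $f$ is a mode. Throughout, $N$ exceeds a suitable constant.

\begin{Asu}\label{as:net}
The graph is fixed, undirected and connected. Each agent knows the graph and its own position in it. In each synchronous round, a link carries one word of $B=\Theta(\log N)$ bits in each direction. Local computation is free, and the agents share random bits.
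\end{Asu}

This is the CONGEST model with known topology, as in \cite{hwz}. Shared randomness is only a convenience (Remark~\ref{r:seed}).

\begin{Asu}\label{as:att}
$N^3\le|\Omega|\le N^{O(1)}$, and $f\ge2$.
\end{Asu}

The inequality $|\Omega|\ge N^3$ is used only in the lower bound. Implicit constants depend only on those in the two assumptions.

\subsection{The problem of interest: Time for a given profile}

The \emph{profile} of an input is the function
\[
M(\mu)=|\{v:\mathcal F(a_v)\ge\mu\}|,\qquad \mu=1,2,\dots
\]
It determines the list of frequencies, but neither the names nor the locations of the attributes. Note that $M(1)=N$, that $M(\mu)\ge f$ for $\mu\le f$, and that $F_2=\sum_{\mu\le f}M(\mu)$.

\begin{Def}\label{d:opt}
Fix an input and a number $c\ge3$. Another input, with profile $M'$ and mode frequency $f'$, is \emph{$c$-comparable} to it if
\[
M'(\mu)\le M(\mu)\ \text{ for all }\mu,\qquad f'\ge f/c.
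\]
Let $\OPT_c$ be the least number of rounds in which some algorithm on $\G$ makes every agent output a mode, with probability at least $9/10$ on each $c$-comparable input.
\end{Def}

The algorithm in this definition may be tailored to $\G$, $M$ and $c$. The algorithm of Section~\ref{s:up} will not know $M$. It runs indefinitely, and it is said to \emph{converge in $T$ rounds} if, from round $T$ on, all agents output one and the same mode.

\subsection{Bottlenecks}

A set $S$ with edge boundary $\partial S$ can emit only $T|\partial S|$ words in $T$ rounds. Distance is a second obstacle. Both are captured by letting the set grow, which is a multiway form of the moving cuts of \cite{dassarma,hwz}.

\begin{Def}
A \emph{region} of duration $T$ is a chain $\emptyset\ne S_0\subseteq S_1\subseteq\dots\subseteq S_T\subseteq\V$. Its \emph{leak} is
\[
\lambda=\sum_{\tau=1}^T\bigl|\{(u,v):uv\in\mathcal E,\ u\in S_{\tau-1},\ v\notin S_\tau\}\bigr|.
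\]
For $q,\sigma>0$, the region is \emph{$(q,\sigma)$-weak} if $\lambda<\min\{q,\sigma|S_0|\}$. Regions are \emph{disjoint} if their final sets are. Let $\nu_T(q,\sigma)$ be the largest number of pairwise disjoint $(q,\sigma)$-weak regions of duration $T$.
\end{Def}

The constant region $\V$ is weak, so $\nu_T\ge1$.

\begin{Lem}\label{l:basic}
\begin{enumerate}
\item $\nu_T(q,\sigma)$ is nonincreasing in $T$ and nondecreasing in $q$ and $\sigma$.
\item $\nu_{\kappa T}(q,\sigma)\le\nu_T(q/\kappa,\sigma/\kappa)$ for every integer $\kappa\ge1$.
\item If $S_T\ne\V$, then $\lambda\ge T-D+1$. Hence $\nu_T(q,\sigma)=1$ whenever $q\le T-D+1$.
\end{enumerate}
\end{Lem}

\begin{IEEEproof}
For 1), truncate the regions. For 2), cut each region into $\kappa$ consecutive pieces of duration $T$ and keep the piece of least leak. For 3), take a path of at most $D$ edges from $S_0$ to $\V\setminus S_T$. Its last vertex in $S_\tau$ advances at most $D-1$ times. In every other round, the following edge contributes to $\lambda$.
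\end{IEEEproof}

\begin{Def}\label{d:T}
For $c\ge3$, put $g=\lceil f/c\rceil$, so that $2g\le f$. The \emph{bottleneck time} $\T_c$ is the least integer $T\ge D$ such that
\begin{align}
&\nu_T\bigl(M(g)/g,\ 1\bigr)=1,\label{c1}\\
&\mu\,\nu_T\bigl(\mu M(\mu)/f^2,\ 1/f\bigr)\le g,\quad 1\le\mu<g.\label{c2}
\end{align}
\end{Def}

Condition \eqref{c1} will allow the attributes of frequency at least $g$ to be counted exactly. In \eqref{c2}, a weak region can conceal $\mu$ copies of the mode among other attributes of frequency $\mu$. The condition says that such regions together conceal at most $g$ copies.

Both conditions hold for every $T\ge\T_c$. Since $\mu M(\mu)\le F_2\le fN$, Lemma~\ref{l:basic} gives $\T_c\le2N$ and
\begin{equation}\label{crude}
\T_c\le D+c^2F_2/f^2\le D+c^2N/f.
\end{equation}
Thus the parameters of \cite{kls} and \cite{hsya} both bound $\T_c$ from above.

\subsection{Two known results}

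\subsubsection{Set disjointness \cite{razborov}}
Two players hold subsets of $\{1,\dots,s\}$ with at most one common element. Deciding whether the subsets intersect, with error at most $1/3$, requires $\Omega(s)$ bits, even with shared randomness.

\subsubsection{Scheduling \cite{ghaffari}}
Suppose each of $N^{O(1)}$ distributed algorithms takes at most $d$ rounds, and together they send at most $C$ words over any edge, where $C$ and $d$ are known. With shared randomness, all of them can be run in $O(C+d\log N)$ rounds, with failure probability at most $N^{-5}$.

\section{Lower bound on the convergence time}\label{s:low}

\begin{Thm}\label{th:low}
Suppose Assumptions~\ref{as:net} and~\ref{as:att} hold. For every graph, every input and every $c\ge3$,
\[
\OPT_c\ge D/2\quad\text{and}\quad \OPT_c=\Omega(\T_c/\log N).
\]
\end{Thm}

Regions may have very different sizes, so we need a form of multiparty disjointness with unequal players.

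\begin{Lem}\label{l:plant}
Let $X_1,\dots,X_t$ be independent random subsets of a finite set $U$, where $X_j$ contains each element independently with probability $u_j/|U|\in(0,1)$. Player $j$ holds $X_j$. The players write on a common board, deterministically and in a fixed order, and player $j$ writes $b_j$ bits in total. Acceptance is determined by the board. If adding one uniformly random element to all the sets raises the acceptance probability by at least $1/2$, then $\sum_jb_j/u_j\ge1/16$.
\end{Lem}

The proof, which follows \cite{jayram,bgmnw}, is in the Appendix.

\begin{IEEEproof}[Proof of Theorem~\ref{th:low}]
Take an algorithm with $T_0=\OPT_c$ rounds. Reserve a different filler attribute for each agent. In the inputs below, every agent not otherwise mentioned holds its filler.

If $T_0<D/2$, there are two disjoint balls of radius $T_0$, and one of them has at most $N/2$ agents. Give $\min\{f,\lceil N/2\rceil\}$ agents outside it a common attribute, chosen from two possibilities. Both inputs are $c$-comparable, and the center of the ball cannot distinguish them. Hence $T:=2T_0\ge D$.

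Let $\kappa=\lceil C_0B\rceil$ for a large constant $C_0$. We show that \eqref{c1} and \eqref{c2} hold at duration $\kappa T$, which proves the theorem.

\emph{Suppose \eqref{c1} fails.} By Lemma~\ref{l:basic} there are two disjoint regions of duration $T$, each satisfying
\[
\kappa\le\kappa\lambda<\min\{M(g)/g,\ |S_0|\}.
\]
Let $(S_\tau)$ be the one with the smaller initial set, and put $s=\lfloor\kappa\lambda/2\rfloor$. Then $s(g+1)\le M(g)\le N$.

Assign $s$ agents in $S_0$ to Alice and $s$ agents outside $S_T$ to Bob. Give each attribute $i\in\{1,\dots,s\}$ to $g-1$ further agents, fixed in advance. A player's $i$-th agent holds $i$ if $i$ belongs to that player's subset. If the subsets have exactly one common element, it is the unique mode and has frequency $g+1\le f$. At most $M(g)$ agents hold repeated attributes, and all other frequencies are at most $g$. This input is therefore $c$-comparable.

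After round $\tau\le T/2$, let Alice keep the states of $S_{T-\tau}$ and Bob those of $\V\setminus S_\tau$. This is possible at $\tau=0$. In round $\tau$, Bob lacks only the words sent from $S_{\tau-1}$ to $\V\setminus S_\tau$, and Alice knows them. Alice lacks only those sent from $\V\setminus S_{T-\tau+1}$ to $S_{T-\tau}$, and Bob knows them. These words number at most $\lambda$ in total.

Alice then announces the output of one of her agents, and the players accept if it lies in both subsets. They never accept disjoint subsets. This solves disjointness with $O(\lambda B)=O(s/C_0)$ bits, a contradiction for large $C_0$.

\emph{Suppose \eqref{c2} fails at $\mu$.} Put $t=\lfloor g/\mu\rfloor+1\ge2$, so that $g<t\mu\le f$. By Lemma~\ref{l:basic} there are disjoint regions $(S^j_\tau)$, $1\le j\le t$, of duration $T$ with
\[
\kappa\le\kappa\lambda_j<\min\{\mu M(\mu)/f^2,\ |S^j_0|/f\}.
\]
In particular $N>\kappa$. Put $u_j=\kappa\lambda_jt/4$. Then
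\begin{equation}\label{room}
4u_j\mu\le|S_0^j|,\qquad\sum_j4u_j\mu\le M(\mu).
\end{equation}
Let $U$ be the set of non-filler attributes, and draw the sets $X_j$ as in Lemma~\ref{l:plant}. Player $j$ gives each element of its set to $\mu$ agents of $S_0^j$, using at most $4u_j$ elements.

By Chebyshev's inequality, some $|X_j|$ exceeds $3u_j$ with probability at most $\sum_j1/(4u_j)\le1/\kappa$. Some two sets meet with probability at most $N^2/|U|\le2/\kappa$. Outside these events, adding a common element creates a unique mode of frequency $t\mu$, while all other frequencies are at most $\mu$. By \eqref{room}, that input is $c$-comparable.

After round $\tau$, player $j$ keeps the states of $S^j_\tau$, and all players keep the states outside $\bigcup_jS^j_\tau$. To maintain this, it suffices that player $j$ write on the board the words sent from $S^j_{\tau-1}$ to $\V\setminus S^j_\tau$. Finally player~1 writes an output, and each player writes whether it holds that attribute. They accept if all do. Thus $b_j=O(\lambda_jB)$.

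The acceptance probability is at most $2/\kappa$ without the added element and at least $9/10-3/\kappa$ with it. Fix the shared random bits so that the difference remains at least $1/2$. Lemma~\ref{l:plant} gives $1/16\le\sum_jb_j/u_j=O(B/\kappa)$, again a contradiction.
\end{IEEEproof}

\section{Mode consensus algorithm adapting to the network and the profile}\label{s:up}

\begin{Thm}\label{th:up}
Suppose Assumptions~\ref{as:net} and~\ref{as:att} hold, and let $h$ be an integer with $1\le h\le\sqrt{\log_2N}$. Algorithm~\ref{a:main} uses no information about the profile. On every input, with probability at least $1-1/N$, it converges in
\[
(N/f)^{1/h}\,(\log N)^{O(h)}\ \T_{100h}
\]
rounds.
\end{Thm}

\begin{Rem}
By Theorem~\ref{th:low}, the same bound holds with $\OPT_{100h}$ in place of $\T_{100h}$. The choice $h=\lfloor\sqrt{\log_2N}\rfloor$ gives time $N^{o(1)}\OPT_c$ with $c=O(\sqrt{\log N})$. For fixed $\varepsilon\in(0,1)$ and large $N$, the choice $h=\lceil2/\varepsilon\rceil$ gives time at most $N^\varepsilon\OPT_c$ with $c=O(1/\varepsilon)$.
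\end{Rem}

The algorithm sieves the attributes at up to $h$ increasing frequency thresholds and then counts the survivors. A low threshold has to process many attributes, but it can work separately in many parts of the network. A higher threshold needs larger parts, but fewer attributes reach it. Each attribute is tested only in a few randomly chosen parts, and these choices are nested across the thresholds. Successive elimination of sampled candidates is also used for data streams \cite{bksv}.

\subsection{Forests that avoid the bottlenecks}

For a rooted spanning forest of $\G$, let $n_e$ be the number of agents below the edge $e$, with $n_e=0$ if $e$ is not in the forest.

\begin{Lem}\label{l:forest}
Let $1\le T\le4N$, $q\ge1$ and $0<\sigma\le1$. There is a distribution $\mathcal D(T,q,\sigma)$ on rooted spanning forests of $\G$, each with at most $\nu_T(q,\sigma)$ trees and depth $O(T\log^2N)$, such that every edge satisfies
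\[
\E\min\{q,\sigma n_e\}=O(T\log^2N).
\]
\end{Lem}

The proof is in the Appendix. It is important that the lemma loses no factor in the number of trees.

\subsection{Algorithm with given parameters}

One \emph{trial} has a parameter $\ell\in\{0,\dots,h\}$ and the following parameters, all powers of two:
\[
T,Z,\hat f\le4N,\qquad Q\le N,\qquad Q_\ell\le\dots\le Q_1\le N,
\]
where $T\ge D$. Here $\hat f$ is a guess of $f$ and $Z$ limits the lengths of lists. Put $\Lambda=\lceil3\log_2N\rceil+1$. If $\ell\ge1$, the agents construct the following objects from their shared random bits, without communication.

\emph{Classes.} Each attribute $a$ receives an independent uniform code $\chi(a)$ modulo $Q_1$. Its level-$j$ class is $\chi(a)\bmod Q_j$.

\emph{Blocks.} A level-0 block, or \emph{leaf}, is a pair $(v,\gamma)$ with $v\in\V$ and $\gamma$ a residue modulo $Q_1$. It has class $\gamma$, \emph{port} $v$ and \emph{weight} 1. Agent $v$ occupies the leaf $(v,\chi(a_v))$.

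For $j=1,\dots,\ell$ and each residue $\gamma$ modulo $Q_j$, draw an independent forest from $\mathcal D(T,Q_j,1/\hat f)$. For each of its trees, list the level-$(j-1)$ blocks whose class reduces to $\gamma$ and whose port lies in that tree, in depth-first preorder of the ports. A nonempty list, its two halves, their halves, and so on down to single entries, are the level-$j$ blocks of class $\gamma$.

The entries of a block are its \emph{children}, and its weight is the sum of their weights. Its port is the port of one child, chosen with probability proportional to weight. Its \emph{wiring} is the smallest subtree joining the ports of its children. An agent is \emph{under} a block if its leaf is that block or a descendant of it.

Each level has at most twice as many blocks as the previous one, hence at most $N^3$. So a block has at most $\Lambda$ parents. The entries with ports below a given edge form an interval of the list. Therefore an edge lies in at most $2\Lambda$ wirings of any one level and class.

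\emph{Coins.} Choose powers of two $1=k_0\le k_1\le\dots\le k_\ell\le\hat f$, uniformly among the at most $\Lambda^h$ possibilities. For each attribute $a$, toss independent coins as follows:
\begin{itemize}
\item for each level-$j$ block and each of its children, a coin with heads probability $k_{j-1}/k_j$;
\item for each level-$\ell$ block, a final coin with heads probability $k_\ell/\hat f$.
\end{itemize}
A block is \emph{open for $a$} if, along some upward path from it to level $\ell$, all coins of $a$ show heads, including the final one. Given the blocks and the $k_j$,
\begin{equation}\label{open}
\Pr[\text{a level-$j$ block is open for }a]\le\Lambda^{\ell-j}k_j/\hat f.
\end{equation}

\emph{Samples.} For $1\le j\le\ell$, each agent is independently a \emph{$j$-sample} with probability $p_j=\min\{1,C_1(\log N)/k_j\}$, where $C_1$ is a large constant. Agent $v$ is \emph{awake} if its leaf is open for $a_v$, or if, for some $j$, it is a $j$-sample under a level-$j$ block open for $a_v$. A block is \emph{active} if an awake agent is under it. Its \emph{active wiring} consists of the paths from the ports of its active children to its own port.

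\begin{algorithm}[t]
\caption{One trial}\label{a:trial}
If $\ell=0$, declare every agent a finalist and go to Step 4).
\begin{enumerate}
\item For $j=1,\dots,\ell$, active children signal to the ports of their level-$j$ parents. This marks the active wirings. Each occupied leaf that is open for its agent's attribute nominates that attribute.
\item For $j=1,\dots,\ell$, each level-$j$ block collects the attributes that its children nominate and for which it is open. If there are more than $Z$, it discards them. Otherwise it nominates those held by at least $p_jk_j/2$ of the $j$-samples under it.
\item Send the level-$\ell$ nominations down the active wirings. An agent that receives its own attribute is a finalist.
\item Hash the attributes afresh into $Q$ classes, and draw for each class an independent forest from $\mathcal D(T,Q,1)$. In the forest of its class, every agent signals to its root, and every finalist sends its attribute. A root that receives at most $Z$ distinct attributes sends them down the signalled paths and collects their counts.
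\item Find the pair (count, attribute) with the largest count, breaking ties in a fixed order, and broadcast it to all agents.
\end{enumerate}
\end{algorithm}

The trial is Algorithm~\ref{a:trial}. Signals and lists are merged on their way, and a list being collected is replaced by an overflow flag once it exceeds $Z$. For the test in Step 2), a block sends its list down through the active wirings of its descendants. For each attribute, the identities of the $j$-samples holding it are returned, with duplicates removed and at most $\lceil C_1\log N\rceil$ retained. All these samples are awake, because the asking block is open for the attribute. So the test is evaluated correctly.

\begin{Lem}\label{l:time}
For every input and all parameters, a trial can be completed on a fixed timetable of $TZ(\log N)^{O(h)}$ rounds, with probability at least $1-N^{-3}$.
\end{Lem}

\begin{IEEEproof}
An agent is under at most $\Lambda^j$ level-$j$ blocks. By \eqref{open}, given the blocks, the codes and the $k_j$, it is awake with probability at most $\alpha/\hat f$, where $\alpha=(h+1)\Lambda^hC_1\log N$. Averaging over the codes, each leaf is active with probability at most $\alpha/(\hat fQ_1)$.

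Fix an edge $e$ and a level $j$. For each class $\gamma$ modulo $Q_j$, let $\mathcal B_\gamma$ consist of the blocks of levels $j-1$ and $j$ whose class reduces to $\gamma$ and whose port is below $e$ in the forest of $\gamma$. An active wiring of class $\gamma$ uses $e$ only if some block of $\mathcal B_\gamma$ is active. Let $z_\gamma$ be $\alpha/(\hat fQ_1)$ times the total weight of $\mathcal B_\gamma$. Given the blocks, $z_\gamma$ bounds the expected number of awake agents under $\mathcal B_\gamma$.

By the rule for choosing ports, each level multiplies the expected weight at a vertex by at most $\Lambda$. Given the forest of $\gamma$, the mean of $z_\gamma$ is thus at most $2\alpha\Lambda^hn_e/(\hat fQ_j)$. Jensen's inequality and Lemma~\ref{l:forest} give
\begin{align*}
\E\sum_\gamma\min\{1,z_\gamma\}&\le2\alpha\Lambda^h\,\E\min\{Q_j,n_e/\hat f\}\\
&\le T(\log N)^{O(h)}.
\end{align*}
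The $z_\gamma$ are independent, since different classes involve different forests and port choices. By Chernoff's bound, the sum itself obeys such a bound with probability at least $1-N^{-8}$.

Now fix the blocks and the $k_j$. The number of classes using $e$ is at most the number with $z_\gamma\ge1$, plus the number of attributes held by an awake agent under some $\mathcal B_\gamma$ with $z_\gamma<1$. Codes, coins and samples are independent across attributes. The second number is therefore a sum of independent indicators, with mean at most $\sum_{z_\gamma<1}z_\gamma$. Apply Chernoff's bound again, and take a union bound over $e$ and $j$. With probability at least $1-N^{-5}$, each edge lies in at most $T(\log N)^{O(h)}$ active wirings. The same argument with $z_\gamma=n_e/Q$ bounds the number of classes using an edge in Step 4).

Steps 1)--4) consist of $O(h^2)$ sweeps. Each sweep is a family of broadcasts or aggregations on trees of diameter $O(T\log^2N)$, in which an agent with nothing to report stays silent. A block has at most $\Lambda^h$ ancestors at any level, so each member of the family sends at most $Z(\log N)^{O(h)}$ words per edge. The scheduling result now gives the timetable. Step 5) takes $O(D)$ rounds.
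\end{IEEEproof}

Messages that miss the timetable are dropped. This can only lower a count, so \emph{a reported count never exceeds the true frequency}.

\begin{Lem}\label{l:success}
Let $c=100h$ and $R=(N/f)^{1/h}$. For every input there are parameters with $T\le2\T_c$ and $Z\le R(\log N)^{O(h)}$ for which a trial reports the count $f$ with probability at least $(\log N)^{-O(h)}$.
\end{Lem}

\begin{IEEEproof}
\emph{Parameters.} Take powers of two $T\in[\T_c,2\T_c)$ and $\hat f\in[f,2f)$. Put $\mu_0=1$. While $\mu_{j-1}<g$, let $\mu_j$ be the least integer $\mu\in(\mu_{j-1},g]$ with $M(\mu)<M(\mu_{j-1})/R$, or $g$ if there is none. Since $M(g)\ge N/R^h$, this ends with $\mu_\ell=g$ for some $\ell\le h$. By construction,
\[
q_j:=\frac{(\mu_j-1)M(\mu_j-1)}{f^2}\ge\frac{\mu_jM(\mu_{j-1})}{2Rf^2}.
\]
Let $Q_j$ be the largest power of two not exceeding $\max\{1,q_j,\dots,q_\ell\}$. By \eqref{c2} and Lemma~\ref{l:basic}, every level-$j$ forest has at most $2g/\mu_j$ trees. Let $Q$ be the largest power of two not exceeding $M(g)/g$. By \eqref{c1}, every forest in Step 4) is a single tree. Finally put
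\[
X=20hR\Lambda^hf^2/g,
\]
and let $Z$ be the least power of two that is at least $\min\{N,\,5+8h\Lambda^hX/f\}$. As $f/g\le c$, it has the stated size. If $Z\ge N$, no list overflows, and the estimates of overflow below are unnecessary.

Fix a mode $a^*$, and let $A$ be the set of its holders. We first ignore the timetable and assume $\ell\ge1$. Then $g\ge2$, and so $g\le2f/c$.

\emph{Chains of light blocks.} Call an agent \emph{$j$-eligible} if its attribute has frequency at least $\mu_{j-1}$. Let $E_j$ count the $j$-eligible agents whose attribute is in the level-$j$ class of $a^*$. Then
\[
\E E_j\le f+M(\mu_{j-1})/Q_j\le5Rf^2/\mu_j.
\]
With probability at least $1/2$, we have $E_j\le10hRf^2/\mu_j$ for all $j$. Fix such codes, fix the blocks, and consider only the classes of $a^*$.

The \emph{load} of a level-$j$ block is the sum, over its children, of the number of $j$-eligible agents under the child. The block is \emph{light} if its load is at most $X$. The level-$j$ loads sum to at most $\Lambda^jE_j$, so at most $g/(2\mu_j)$ blocks are not light. A light block that is maximal under inclusion is either a whole list or a half of a block that is not light. There are therefore at most $3g/\mu_j$ maximal light blocks at level $j$.

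For $v\in A$, let $\beta_0(v)$ be its leaf, and let $\beta_j(v)$ be the maximal light block having $\beta_{j-1}(v)$ as a child. This block exists because the block with the single child $\beta_{j-1}(v)$ is light. Indeed, its load is 1 if $j=1$, and is at most the load of $\beta_{j-1}(v)$ otherwise. Chains that meet remain together. Put
\[
m_j(v)=|\{v'\in A:\beta_j(v')=\beta_j(v)\}|.
\]
For each $j$, at most $24g$ agents have $m_j(v)<8\mu_j$. Since $24hg\le f/2$, at least half of $A$ satisfies $m_j(v)\ge8\mu_j$ for all $j$. Round these numbers down to powers of two. By the pigeonhole principle there are $A'\subseteq A$ and a nondecreasing sequence $(k_j)$ with
\begin{equation}\label{type}
|A'|\ge\frac f{2\Lambda^h},\qquad4\mu_j\le k_j\le m_j(v)<2k_j
\end{equation}
for all $v\in A'$ and $1\le j\le\ell$. The trial draws this sequence with probability at least $\Lambda^{-h}$. Assume that it does.

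\emph{One chain is open.} Let $Y$ count the agents $v\in A'$ for which all coins of $a^*$ along the chain of $v$ show heads. Each has probability $1/\hat f$, so $\E Y\ge1/(4\Lambda^h)$. Condition on this event for one $v$. Another chain that first meets that of $v$ at level $j$ then has probability $1/k_j$, and there are fewer than $2k_j$ such chains. A chain that never meets it has probability $1/\hat f$. Hence $\E Y^2\le(2h+2)\E Y$, and
\[
\Pr[Y>0]\ge\frac{(\E Y)^2}{\E Y^2}\ge\frac1{8(h+1)\Lambda^h}.
\]
Fix coins of $a^*$ with $Y>0$, and fix an agent $v$ counted by $Y$.

\emph{The mode survives on this chain.} By Chernoff's bound, with probability at least $1-N^{-3}$ the samples are \emph{accurate} in the following sense. For every $j$, every level-$j$ block and every attribute, the threshold in Step 2) is met if at least $k_j$ holders are under the block, and is missed if fewer than $k_j/4$ are.

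Call a pair $(a,\beta)$ a \emph{rival at level $j$} if $a\ne a^*$, $\beta$ is a child of $\beta_j(v)$, and at least $k_{j-1}/4$ holders of $a$ are under $\beta$. These holders are $j$-eligible, by \eqref{type} if $j\ge2$ and trivially if $j=1$. Since $\beta_j(v)$ is light, there are at most $4X/k_{j-1}$ rivals at level $j$. Their coins are independent of those already fixed. By \eqref{open}, the expected number of rivals, over all levels, for which $\beta$ is open for $a$ is at most $4h\Lambda^hX/f$. With probability at least $1/2$ this number is less than $Z$.

With accurate samples, every attribute other than $a^*$ that $\beta_j(v)$ collects comes from such an open rival. So no block of the chain overflows. By induction, each of them nominates $a^*$, and $v$ becomes a finalist. Moreover, every finalist's attribute has frequency at least $k_\ell/4\ge g$. If $\ell=0$, then $g=1$ and these two conclusions hold trivially.

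\emph{Counting.} At most $M(g)/g<2Q$ attributes have frequency at least $g$. With probability at least $1/2$, at most three of them other than $a^*$ fall in its class in Step 4). The root of that class then obtains the count $f$.

Allowing for inaccurate samples and for Lemma~\ref{l:time}, the trial succeeds with probability at least
\[
\frac1{64(h+1)\Lambda^{2h}}-\frac2{N^3}.
\]
This suffices because $\Lambda^{2h}=N^{o(1)}$.
\end{IEEEproof}

\subsection{Algorithm without knowledge of the profile}

There are only $(\log N)^{O(h)}$ choices of parameters, and a wrong choice cannot overstate a frequency. Algorithm~\ref{a:main} therefore tries them all under a doubling budget.

\begin{algorithm}[t]
\caption{Mode consensus}\label{a:main}
\begin{enumerate}
\item Each agent stores its own attribute as its output, with count 0.
\item For $W=1,2,4,\dots$ and each choice of parameters with $TZ\le W$, run Algorithm~\ref{a:trial} independently $\lceil(\log N)^{C_2h}\rceil$ times, where $C_2$ is a large constant.
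\item After each trial, replace the stored pair by the reported pair if the reported count is strictly larger.
\end{enumerate}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem~\ref{th:up}]
Take $T$ and $Z$ from Lemma~\ref{l:success}. The phases up to $W=TZ$ last $TZ(\log N)^{O(h)}$ rounds in total. For large $C_2$, some trial in the last of them reports the count $f$ with probability at least $1-1/N$. From then on, all agents store the same pair, and its count is $f$. Counts never exceed true frequencies, so its attribute is a mode and it is never replaced.
\end{IEEEproof}

\begin{Rem}\label{r:seed}
Shared randomness can be removed by Newman's argument \cite{newman}. There are $2^{O(N\log N)}$ inputs. By Chernoff's bound, for each choice of parameters some fixed list of $N^{O(1)}$ random strings preserves all the success probabilities in Lemma~\ref{l:success} up to a factor of two. Before each trial, one agent draws an index into this list and broadcasts it in $O(D)$ rounds.
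\end{Rem}

\section{Examples}\label{s:ex}

\subsection{The second frequency moment}

\begin{Cor}\label{c:F2}
Suppose Assumptions~\ref{as:net} and~\ref{as:att} hold and $\G$ is a tree of maximum degree at most three. Then, for every input,
\[
\OPT_3=\Omega\Bigl(D+\frac{F_2}{f^2\log^2N}\Bigr).
\]
\end{Cor}

\begin{IEEEproof}
Let $\omega=\max_{\mu\le f}\mu M(\mu)/f^2$. Then $F_2/f^2\le\omega(1+\ln f)$. By Theorem~\ref{th:low}, it suffices to prove $\T_3\ge\omega/48$, and we may assume $\omega\ge6$.

For $t\le N/6$, put $s=\lfloor N/(6t)\rfloor$. Root the tree and repeatedly cut off a minimal rooted subtree with at least $s$ vertices. Each piece has at most $3s$ vertices, so there are at least $2t$ pieces. Their average boundary is at most two. Hence $t$ of them, viewed as constant regions, have leak at most $4T$.

If $\omega$ is attained at $\mu<g$, take $t=\lfloor g/\mu\rfloor+1\le f/\mu$. Then $s\ge\omega f/12$, and \eqref{c2} forces $4\T_3\ge\min\{\omega,s/f\}\ge\omega/12$. Otherwise $M(g)/g\ge\omega$. Take $t=2$, so that $s\ge\omega/12$. Then \eqref{c1} forces the same inequality.
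\end{IEEEproof}

On a 3-comparable input, the ratio $F_2/f^2$ is at most nine times its original value. So Corollary~\ref{c:F2} matches the upper bound of \cite{kls} up to logarithmic factors, for every profile in the sense of Definition~\ref{d:opt}. This holds already on a balanced binary tree, where $D=O(\log N)$.

\subsection{Higher-order expansion}

The $t$-way expansion of $\G$, familiar from higher-order Cheeger inequalities \cite{lot}, is taken here with vertex counts in the denominator:
\[
\rho_t=\min_{S^1,\dots,S^t}\ \max_j\frac{|\partial S^j|}{|S^j|}.
\]
The minimum is over disjoint nonempty sets.

\begin{Cor}\label{c:cheeger}
Suppose every attribute present, other than the mode, has frequency $m<g$, and $2\lceil f/m\rceil\le N$. On every graph,
\[
\T_c\ge\frac1{f\rho_{2\lceil f/m\rceil}}.
\]
On every tree,
\[
\T_c\le D+c+\frac1{f\rho_{\lfloor g/m\rfloor+1}}.
\]
\end{Cor}

\begin{IEEEproof}
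Among the sets attaining $\rho=\rho_{2\lceil f/m\rceil}$, more than $f/m$ have size at most $mN/f$. Since $M(m)=N$, they violate \eqref{c2} at $\mu=m$ whenever $T\rho<1/f$.

For the upper bound, put $t=\lfloor g/m\rfloor+1$ and $T=D+\lfloor\max\{c,1/(f\rho_t)\}\rfloor$. For $m<\mu\le g$ we have $M(\mu)=f$. Lemma~\ref{l:basic} thus gives \eqref{c1}, and also \eqref{c2} for $\mu>m$.

Suppose that for some $\mu\le m$ there are $t$ disjoint weak regions. For each of them, Menger's theorem gives a set $S$ with $S_0\subseteq S\subseteq S_T$ and $|\partial S|$ edge-disjoint paths from $S_0$ to $\V\setminus S_T$. In a tree these paths have at most $D$ edges, so each contributes at least $T-D+1$ to the leak. As the leak is below $|S|/f$, all $t$ sets satisfy $|\partial S|/|S|<\rho_t$, a contradiction.
\end{IEEEproof}

Thus the lead $f/m$ of the mode selects the order of the expansion constant that matters. For illustration, join the centers of $r$ stars, each with $n$ agents, to one further agent. Then $D=4$, $\rho_t\le1/n$ for $t\le r$, and $\rho_t\ge1$ for $t\ge r+2$. Take $r=\Theta(N^{1/4})$, $m=1$ and $c=100\lfloor\sqrt{\log_2N}\rfloor$.
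\begin{itemize}
\item If $f=\lfloor r/2\rfloor$, then $\OPT_3=\Omega(\sqrt N/\log N)$.
\item If $f=c(r+1)$, then $\T_c\le c+5$, and Algorithm~\ref{a:main} converges in $N^{o(1)}$ rounds with high probability.
\end{itemize}
In both cases $F_2/f^2=N^{1/2+o(1)}$ and $N/f=N^{3/4+o(1)}$. Neither parameter in \eqref{crude} detects the collapse that occurs when the lead of the mode exceeds the number of communities.

\section{Conclusion}\label{s:con}

On a known graph with logarithmic bandwidth, the time for randomized mode consensus is governed by two obstacles besides the diameter. One is a single bottleneck across which the leading attributes must be counted. The other is a family of regions that together can conceal the mode. An algorithm that knows nothing about the frequencies comes within a factor $N^{o(1)}$ of the resulting lower bound, with a tolerance $O(\sqrt{\log N})$ on the frequency of the mode.

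It remains open whether the factor can be made polylogarithmic and the tolerance removed. The algorithm uses its knowledge of the graph to draw the forests, so it is not plug-and-play in the sense of \cite{hsya}. Unknown or changing graphs, and the corresponding law for deterministic algorithms, are natural next problems.

\appendix

\subsection{Proof of Lemma~\ref{l:plant}}

Let $P$ be the law of the board $\Pi$. For $x\in U$ and a set $J$ of players, let $P_{x,J}$ be its law when $x$ is added to $X_j$ for all $j\in J$. This is also its law conditioned on $x\in X_j$ for all $j\in J$. The inputs producing a given board $\pi$ form a product set. Hence
\begin{equation}\label{prod}
P_{x,J}(\pi)=P(\pi)\prod_{j\in J}L_{x,j}(\pi)
\end{equation}
for some nonnegative functions $L_{x,j}$. Put $\delta_x(J)=1-\langle\sqrt P,\sqrt{P_{x,J}}\rangle$.

Given the other sets, the board is determined by the $b_j$ bits of player $j$. Since the sets are independent, $I(X_j;\Pi)\le b_j$. Independence of the elements of $X_j$ then gives, with natural logarithms,
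\[
b_j\ge\sum_xI(\mathbf 1_{x\in X_j};\Pi)\ge\sum_x\frac{u_j}{|U|}\,\mathrm{KL}(P_{x,\{j\}}\|P).
\]
As $\mathrm{KL}(P_{x,\{j\}}\|P)\ge2\delta_x(\{j\})$, we obtain $\E_x\delta_x(\{j\})\le b_j/(2u_j)$.

Fix $x$, and add dummy players with $L_{x,j}=1$ until $t$ is a power of two. Let $d(s)$ be the average of $\delta_x(J)$ over sets of size $s$. For a power of two $s<t$, partition the players at random into $r=t/s$ sets $J_i$ of size $s$. By \eqref{prod}, the unit vectors $w_i=\sqrt{P_{x,J_i}}$ satisfy $\langle w_i,w_{i'}\rangle=1-\delta_x(J_i\cup J_{i'})$ for $i\ne i'$. Average the inequality $\langle\sqrt P,\sum_iw_i\rangle^2\le\|\sum_iw_i\|^2$ and apply Jensen's inequality. This gives
\[
r^2(1-d(s))^2\le r^2-r(r-1)\,d(2s),
\]
so $d(2s)\le2d(s)\,r/(r-1)$. The product of $r/(r-1)$ over $r=2,4,8,\dots$ is less than 4. Thus $\delta_x(\{1,\dots,t\})\le4\sum_j\delta_x(\{j\})$.

The squared total variation distance between $P$ and $P_{x,J}$ is at most $2\delta_x(J)$. Therefore
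\[
\tfrac14\le2\,\E_x\delta_x(\{1,\dots,t\})\le4\sum_jb_j/u_j,
\]
which proves the lemma.

\subsection{Proof of Lemma~\ref{l:forest}}

The proof combines a minimax step as in \cite{racke}, ball growing \cite{awerbuch}, and the random marking of \cite{gkr}. By the minimax theorem, it suffices to fix $y_e\ge0$ with $\sum_ey_e=1$ and to find one forest, with the required depth and number of trees, such that
\begin{equation}\label{cost}
\sum_ey_e\min\{q,\sigma n_e\}=O(T\log^2N).
\end{equation}

\emph{Cells.} Use the scales $r=1/N,2/N,4/N,\dots$, ending with the first that exceeds $T$. There are $O(\log N)$ of them. At scale $r$, give $e$ the length $1+\lfloor Ty_e/r\rfloor$, and let $d_r$ be the resulting distance. Then $d_{2r}\le d_r$. A path of $d_r$-length at most $\Delta$ has at most $\Delta$ edges and $y$-length at most $\Delta r/T$.

At each scale, partition $\V$ as follows. Choose an unassigned vertex as a center, and let $U_i$ be the set of unassigned vertices within distance $2Ti$ of it. Take the least $i\ge0$ with $|U_{i+1}|\le2|U_i|$; then $i\le\log_2N$. Make $U_{i+1}$ a \emph{cell} with \emph{core} $U_i$, and repeat.

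Distinct cores are more than $2T$ apart. Hence the regions $S_\tau=\{v:d_r(v,\text{core})\le\tau\}$ of the cells of one scale are disjoint. Call a cell weak if its region is $(q,\sigma)$-weak, and strong otherwise. An oriented edge contributes to the leak of at most one of these regions, and it contributes at most its length minus one. So the leaks sum to at most $2T/r$. Since a core is at least half of its cell,
\begin{equation}\label{strong}
\sum_{C\text{ strong at scale }r}\min\{q,\sigma|C|\}\le4T/r.
\end{equation}
At the last scale all lengths equal one, so all cells are weak.

\emph{Roots.} Go through the weak cells in order of increasing scale. Keep a cell if its region is disjoint from those already kept. The centers of the kept cells are the roots, and there are at most $\nu_T(q,\sigma)$ of them.

Put $\Delta=6T(\log_2N+1)$. A cell and its region lie within distance $\Delta/3$ of the center. The region of a weak cell of scale $r$ meets a kept region of scale at most $r$. Therefore every vertex of that cell is within $d_r$-distance $\Delta$ of a root.

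\emph{Backbone.} Mark each vertex independently with probability $\sigma/q$, and declare the marked vertices live. Process the scales in increasing order. In a weak cell, join every live vertex to a root and retire it. In a strong cell containing live vertices, join all but one of them to the remaining one and retire them. Use paths of $d_r$-length at most $\Delta$.

Let $H$ be the union of these paths and the roots. It contains every marked vertex, and each of its vertices is within $O(\Delta\log N)$ edges of a root in $H$. By \eqref{strong}, the expected number of live vertices after scale $r$ is at most $4T/(rq)$. The paths of the next scale thus have expected total $y$-length at most $8\Delta/q$. The first scale contributes at most $\Delta/q$. Hence
\begin{equation}\label{buy}
q\,\E\sum_{e\in H}y_e=O(\Delta\log N).
\end{equation}

\emph{Remaining vertices.} Take a breadth-first forest of $H$ from the roots. For $v\notin H$, let $r(v)$ be the least scale with $d_{r(v)}(v,H)\le\Delta$. Let the parent of $v$ be the next vertex on a shortest path to $H$ at that scale. Along parents, the scale does not increase, and the distance decreases while the scale is constant. So no cycle arises, and the edges followed at any one scale have total length at most $\Delta$. Thus $v$ reaches $H$ by a path with $O(\Delta\log N)$ edges and $y$-length at most $2\Delta r(v)/T$.

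If $r(v)>r$, the cell of $v$ at scale $r$ is strong and contains no mark. By \eqref{strong},
\[
\sigma\,\E|\{v\notin H:r(v)>r\}|\le\!\sum_{C\text{ strong}}\!\sigma|C|e^{-\sigma|C|/q}\le\frac{4T}r.
\]
Since $r(v)=1/N+\sum_{r<r(v)}r$, it follows that
\begin{equation}\label{rent}
\sigma\,\E\sum_{v\notin H}\frac{2\Delta r(v)}T=O(\Delta\log N).
\end{equation}
In \eqref{cost}, bound the minimum by $q$ on the edges of $H$ and by $\sigma n_e$ elsewhere. By \eqref{buy} and \eqref{rent}, its expectation is $O(\Delta\log N)=O(T\log^2N)$. Some choice of marks therefore gives the required forest.

\end{document}
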